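\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}

\title{Recovering Initial States in Nonlinear Subdiffusion Equations from Local Observations:
Uniqueness, Sharp Stability, and Posterior Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a semilinear subdiffusion equation whose solution is sampled, with noise, on only part of the spatial domain. For every order $\alpha\in(0,1)$ and for analytic nonlinearities, we prove that the solution on an arbitrarily thin slab, during an arbitrarily short time window, determines the whole initial state. Stability is logarithmic, and no smallness is assumed. If the window starts at time zero and there is a slab in each coordinate direction, the stability exponent equals the Sobolev smoothness $\gamma$ of the state. Posteriors from rescaled Gaussian priors then contract in $L^2$ at the rate $(\log N)^{-\gamma}$. For reaction terms $f(u)$ this rate is minimax up to a power of $\log\log N$. The main tool is a Carleman-type estimate in complex time, on a region of the Riemann surface of the logarithm with opening $2\pi/\alpha-\pi$.
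\end{abstract}

\section{Introduction}

Many inverse problems ask for the past state of a diffusing substance, given noisy readings of its later concentration. In porous or crowded media the transport is often modelled by a time-fractional equation with a nonlinear reaction term. Sensors usually cover a small part of the medium, and they may be switched on well after the process has begun.

The Bayesian approach puts a prior on the unknown state and reports the posterior \cite{Stuart}. Its frequentist justification is that the posterior concentrates at the true state, ideally at the minimax rate. For nonlinear models, proofs of this rest on a stability estimate for the inverse problem \cite{MNP,NicklBook}.

Such results are available for a potential in the heat equation \cite{Kekkonen}, for a potential in a subdiffusion equation \cite{KowWang}, and for initial states of reaction--diffusion equations \cite{NicklBvM}. Our starting point is the work of Lu, Zu and Jia \cite{LZJ}. They obtained polynomial upper and lower bounds for the initial state of a semilinear subdiffusion equation, using the backward stability estimate of Wu, Yang and Zhou \cite{WYZ}. Their design fills the cylinder $(0,T)\times\Omega$, so the unknown is a trace of the observed function and is automatically identifiable. We ask whether the initial state can also be recovered where there are no sensors.

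For linear equations with time-independent coefficients, uniqueness from local data is known \cite{SY,JLLY,LiYamamoto}, and Kian, Soccorsi and Triki \cite{KST} proved logarithmic stability from a boundary measurement. These arguments rely on eigenfunction expansions or the Laplace transform. The difference $w$ of two semilinear solutions, however, satisfies $\partial_t^\alpha w-\Delta w=q(t,x)w$, where $q$ depends on time and is in general not differentiable at $t=0$. Lin and Nakamura \cite{LN1} proved unique continuation with time-dependent coefficients for solutions that vanish initially; see \cite{LN2} for later work on that condition. Here $w(0)$ is the unknown, and Proposition~\ref{prop:smooth} shows that no theorem for general bounded $q$ can decide the question. Reconstruction of a boundary trace of the initial state in semilinear systems is studied in \cite{ZET}. We know of no earlier global uniqueness theorem for the semilinear problem with local data and general $\alpha$.

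This paper makes three contributions. First, for analytic nonlinearities we prove uniqueness and logarithmic stability from any slab and any time window. Second, under a geometric condition that holds for every interval when $d=1$, we obtain the optimal stability exponent from windows starting at zero. Both statements are in Theorem~\ref{thm:stability}. Third, we derive the posterior contraction rate for the prior of \cite{LZJ}, together with a minimax lower bound of the same exponent (Theorems~\ref{thm:posterior} and~\ref{thm:lower}).

The idea is to leave the real time axis. Solutions extend holomorphically to a petal-shaped region tangent to the rays $\arg t=\pm(\pi/\alpha-\pi/2)$, on which high frequencies oscillate instead of decaying. On this region the Caputo derivative, \emph{with no initial condition imposed}, satisfies the resolvent bound of a negative self-adjoint operator, up to an exponentially small error. The initial value can therefore be estimated along with the solution.

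Section~\ref{sec:model} fixes the model. Section~\ref{sec:stability} contains the complex-time analysis and the stability theorem. Section~\ref{sec:rates} treats the statistical rates.

\section{Model, notation, and Bayesian formulation}\label{sec:model}

The letters $c,C$ stand for positive constants that may vary, and $\simeq$ means equality up to such constants. Fix $\alpha\in(0,1)$ and $\Omega=(0,1)^d$ with $1\le d\le3$. Let $A=-\Delta$ with Dirichlet conditions, and let $\dot H^s$, $s\in\RR$, be the scale with norms $\|A^{s/2}v\|_{L^2}$. Odd reflection identifies $\dot H^s$ with a closed subspace of $H^s(\TT^d)$, where $\TT^d=(\RR/2\mathbb Z)^d$. We write $C_0(\Omega)$ for the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$, and $\Theta_\gamma(B)$ for the set of real $\theta$ with $\|\theta\|_{\dot H^\gamma}\le B$. The state $u=u_\theta$ solves
\begin{equation}\label{eq:pde}
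\partial_t^\alpha u+Au=f(x,u),\qquad u(0)=\theta .
\end{equation}
The Caputo derivative is understood in integrated form. That is, $\partial_t^\alpha y=g$ with $y(0)=y_0$ means $y(t)=y_0+\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}g(s)\,ds$. For complex $t$, such integrals are taken along the segment $(0,t)$.

\begin{assumption}\label{as:f}
Let $\gamma\ge2$. For some open set $U$ with $\RR\subset U\subset\CC$, the function $f\in C^\infty(\overline\Omega\times U)$ is holomorphic in $u$. For real $u$ it is real and satisfies $f(x,0)=0$ and $uf(x,u)\le L_fu^2$, where $L_f\ge0$. If $\gamma>2$, then for $x$ near $\partial\Omega$ it is independent of $x$ and odd in $u$.
\end{assumption}

This assumption is in force everywhere except in Proposition~\ref{prop:smooth}. It holds for $u-u^3$ and $\sin u$ with every $\gamma\ge2$. Its last sentence is a boundary compatibility condition, which makes $v\mapsto f(\cdot,v)$ commute with odd reflection. None is needed for $\dot H^2=H^2\cap H^1_0$.

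In terms of Mittag-Leffler functions, the mild form of \eqref{eq:pde} is
\begin{equation}\label{eq:mild}
u(t)=F(t)\theta+\int_0^tE(t-s)f(\cdot,u(s))\,ds,\quad
F(t)=E_{\alpha,1}(-t^\alpha A),\quad E(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha A).
\end{equation}
We use two classical facts. The first is subordination \cite{Bazhlekova,Jin}: for $z\in\CC$,
\begin{equation}\label{eq:sub}
E_{\alpha,1}(z)=\int_0^\infty e^{rz}M_\alpha(r)\,dr,\qquad
E_{\alpha,\alpha}(z)=\alpha\int_0^\infty re^{rz}M_\alpha(r)\,dr .
\end{equation}
Here $M_\alpha$ is a continuous probability density that decays superexponentially, and $M_\alpha(0)>0$. The second is the expansion \cite[Theorems 1.3 and 1.4]{Podlubny}. With principal branches, and with $\mathbf 1(z)$ the indicator of $|\arg z|\le3\pi\alpha/4$,
\begin{equation}\label{eq:ML}
E_{\alpha,1}(z)=\frac{\mathbf 1(z)}\alpha e^{z^{1/\alpha}}+O\Big(\frac1{1+|z|}\Big),\qquad
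E_{\alpha,\alpha}(z)=\frac{\mathbf 1(z)}\alpha z^{\frac1\alpha-1}e^{z^{1/\alpha}}+O\Big(\frac1{(1+|z|)^2}\Big).
\end{equation}

The observation region is $\cO=(T_0,T)\times\omega$, where $0\le T_0<T$ and $\omega\subset\Omega$ is open. A \emph{slab} in direction $i$ is a nonempty set $\{x\in\Omega:a_1<x_i<a_2\}$. We consider two designs:
\begin{itemize}
\item[(O1)] $\omega$ contains a slab.
\item[(O2)] $T_0=0$, and $\omega$ contains a slab in each of the $d$ directions.
\end{itemize}
The spatial condition in (O2) holds for every neighbourhood of $\partial\Omega$ in $\Omega$. When $d=1$ it holds for every nonempty $\omega$.

The data are $D_N=(Y_i,t_i,x_i)_{i\le N}$, with $Y_i=u_\theta(t_i,x_i)+\epsilon_i$. The points $(t_i,x_i)$ are uniform on $\cO$, the errors $\epsilon_i$ are standard normal, and all are independent. Let $\PP_\theta^N$ be the law of $D_N$. A prior $\Pi$ on $C_0(\Omega)$ gives the posterior
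\[
d\Pi(\theta\mid D_N)\propto e^{\ell_N(\theta)}\,d\Pi(\theta),\qquad
\ell_N(\theta)=-\frac12\sum_{i=1}^N\big(Y_i-u_\theta(t_i,x_i)\big)^2 .
\]

\section{Forward estimates and stability}\label{sec:stability}

We begin with standard properties of the solution at real times.

\begin{lemma}[Forward estimates]\label{lem:forward}
For real $\theta\in C_0(\Omega)$, equation \eqref{eq:mild} has a unique solution $u_\theta\in C([0,\infty);C_0(\Omega))$. Moreover:
\begin{enumerate}
\item[(i)] If $\eta\in\RR^d$ and $|\theta(x)|\le me^{\eta\cdot x}$, then $|u_\theta(t,x)|\le me^{\eta\cdot x}E_{\alpha,1}((L_f+|\eta|^2)t^\alpha)$.
\item[(ii)] For $\theta,\vartheta$ in a bounded subset of $C_0(\Omega)$,
\[
\|u_\theta-u_\vartheta\|_{L^\infty((0,T)\times\Omega)}\le C\|\theta-\vartheta\|_{\infty},\qquad
\|u_\theta-u_\vartheta\|_{L^2((0,T)\times\Omega)}\le C\|\theta-\vartheta\|_{\dot H^{-1}} .
\]
\item[(iii)] Given $B$, there are $r_0,C>0$ such that for $\theta\in\Theta_2(B)$ and $0<t\le T$, the map $\nu\mapsto u_\theta(\nu t)\in C_0(\Omega)$ extends holomorphically to $|\nu-1|<r_0$, with norm at most $C$.
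\end{enumerate}
\end{lemma}

\begin{proof}
Truncate the argument $u$ of $f$ at a large level. Then $f$ has a global Lipschitz constant $\mu$, it satisfies $|f(x,u)+\mu u|\le(L_f+\mu)|u|$, and Picard iteration gives a unique global solution. Write \eqref{eq:mild} with $A+\mu$ and $f+\mu u$ in place of $A$ and $f$. Since $e^{-rA}$ is positive and $e^{-rA}e^{\eta\cdot x}\le e^{r|\eta|^2}e^{\eta\cdot x}$, formula \eqref{eq:sub} shows that $n(t)=\sup_xe^{-\eta\cdot x}|u(t,x)|$ satisfies
\[
n(t)\le mE_{\alpha,1}(bt^\alpha)+(L_f+\mu)\int_0^ts^{\alpha-1}E_{\alpha,\alpha}(bs^\alpha)\,n(t-s)\,ds,\qquad b=|\eta|^2-\mu .
\]
The kernel is positive, and $mE_{\alpha,1}((L_f+|\eta|^2)t^\alpha)$ solves the corresponding equality. This proves (i). The case $\eta=0$ shows that the truncation can be removed.

Part (ii) follows from the singular Gronwall inequality. Indeed, $\|F(t)\|\le C$ and $\|E(t)\|\le Ct^{\alpha-1}$ on both $C_0(\Omega)$ and $L^2$, and $\|F(t)\|_{\dot H^{-1}\to L^2}\le Ct^{-\alpha/2}$.

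For (iii), the function $v=u_\theta(\nu\,\cdot)$ solves $v=F(\nu\,\cdot)\theta+\nu E(\nu\,\cdot)*f(\cdot,v)$ in $C([0,T];C_0(\Omega))$. The heat semigroup is bounded and holomorphic on $C_0(\Omega)$. By \eqref{eq:sub}, the right side is therefore holomorphic in $(\nu,\theta,v)$ near each point $(1,\theta_*,u_{\theta_*})$. Its $v$-derivative is a Volterra operator with kernel $O((t-s)^{\alpha-1})$, so it has spectral radius zero. The holomorphic implicit function theorem and the compactness of $\Theta_2(B)$ in $C_0(\Omega)$ give (iii).
\end{proof}

From now on, complex times lie on the Riemann surface of the logarithm. Set
\[
\Phi=\frac\pi\alpha-\frac\pi2,\qquad \delta(t)=\Phi-|\arg t|,\qquad
\rho(t)=|t|\,\delta(t)^{1-1/\alpha},\qquad
\cP_R=\{t:\delta(t)>0,\ \rho(t)<R\}.
\]
Note that $|t|\le C\rho(t)$. If $\delta(t),\delta(t')>0$ and $|\arg t-\arg t'|<\pi$, then $t+t'$ is defined in the plane sector spanned by $t$ and $t'$, and
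\begin{equation}\label{eq:subadd}
\rho(t+t')\le\rho(t)+\rho(t').
\end{equation}
To see this, write $\rho(re^{i\phi})=\max_\pm rh_\pm(\phi)$ with $h_\pm=(\Phi\pm\phi)^{1-1/\alpha}$. The Hessian of $rh_\pm$ has eigenvalues $0$ and $(h_\pm+h_\pm'')/r>0$. Thus $\rho$ is convex on that sector, and it is homogeneous of degree one.

Let $\cA_R(X)$ denote the bounded holomorphic maps from $\cP_R$ to a complex Banach space $X$, with the supremum norm.

\begin{theorem}[Regularity in complex time]\label{thm:petal}
Given $B$, there are $R,C>0$ such that for $\theta,\vartheta\in\Theta_\gamma(B)$ the solutions $u_\theta,u_\vartheta$ extend to elements of $\cA_R(\dot H^\gamma)$ of norm at most $C$. Their difference $w$ satisfies
\begin{equation}\label{eq:w}
\partial_t^\alpha w+Aw=qw\quad\text{on }\cP_R,\qquad w(0)=w_0,
\end{equation}
where $w_0=\theta-\vartheta$ and $\|q\|_{\cA_R(H^2(\Omega))}\le C$. Moreover, $\|w\|_{\cA_R(L^2)}\le C\|w_0\|_{L^2}$.
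\end{theorem}

\begin{proof}
For $\lambda>0$, the principal argument of $-\lambda t^\alpha$ has modulus $\alpha(\pi/2+\delta(t))$. The exponentials in \eqref{eq:ML} thus occur only if $\delta(t)\le\pi/4$, and they then have modulus $\exp(-\lambda^{1/\alpha}|t|\sin\delta(t))$. On every $\dot H^s$ we obtain
\begin{equation}\label{eq:FE}
\|F(t)\|\le C,\qquad \|E(t)\|\le C(|t|\delta(t))^{\alpha-1},\qquad \int_0^t\|E(s)\|\,|ds|\le C\rho(t)^\alpha .
\end{equation}
Also $|E_{\alpha,1}(-\lambda t^\alpha)-1|\le C\min(1,\lambda|t|^\alpha)$. Since $\dot H^{7/4}\subset L^\infty$, this gives $\|F(t)\theta-\theta\|_\infty\le C|t|^{\alpha/8}$.

Choose a symmetric convex compact set $K\subset U$ whose interior contains a closed real interval holding the values of all $\theta\in\Theta_\gamma(B)$. For small $r_1$ and $R$, every $u$ in the closed ball of radius $r_1$ about $F(\cdot)\theta$ in $\cA_R(\dot H^\gamma)$ takes values in $K$. By Assumption~\ref{as:f} and the composition estimates in $H^\gamma$, $\gamma>d/2$, the map $u\mapsto f(\cdot,u)$ is bounded and Lipschitz from this ball to $\cA_R(\dot H^\gamma)$, uniformly in $R$. The operator $g\mapsto t\int_0^1E((1-s)t)g(st)\,ds$ preserves holomorphy and has norm at most $CR^\alpha$ by \eqref{eq:FE}. Hence \eqref{eq:mild} defines a contraction of the ball for small $R$. By uniqueness, its fixed point equals $u_\theta$ at real times.

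Equation \eqref{eq:w} holds with $q=\int_0^1\partial_uf(\cdot,u_\vartheta+sw)\,ds$. Finally, \eqref{eq:FE} gives $\|w\|_{\cA_R(L^2)}\le C\|w_0\|_{L^2}+CR^\alpha\|w\|_{\cA_R(L^2)}$, and we decrease $R$ to absorb the last term.
\end{proof}

On the rays $\delta=0$ the equation is a time-fractional Schr\"odinger equation, whose Duhamel term loses derivatives \cite{Grande}. This is why $\cP_R$ is only tangent to these rays. The next lemma, which is the key step, shows that tangency is enough.

For $z_0\in\CC\setminus(-\infty,0]$ put
\[
\varepsilon=\frac{\pi-|\arg z_0|}{16},\qquad D=\varepsilon|z_0|,\qquad \mu=\varepsilon|z_0|^{1/\alpha}.
\]
We call $\{z:|z_0|\le|z|\le2|z_0|,\ |\arg z-\arg z_0|\le\alpha\varepsilon\}$ the \emph{cell} of $z_0$. Its points satisfy $\dist(z,(-\infty,0])\simeq D$. Write $|\cdot|$ for the Euclidean norm and $[y]_\sigma=\sup_{t\in\cP_R}e^{-\sigma\rho(t)}|y(t)|$.

\begin{lemma}[Resolvent estimate without initial condition]\label{lem:resolvent}
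There are constants $C,C_*$, depending only on $\alpha$, with the following property. Let $Z$ be a diagonal matrix with diagonal entries in the cell of $z_0$. Let $y,g\in\cA_R(\CC^n)$ satisfy $\partial_t^\alpha y=Zy+g$ and $y(0)=y_0$.
\begin{enumerate}
\item[(i)] There is $t_*$ with $|t_*|=1$ and $\delta(t_*)\ge8\varepsilon$ such that, whenever $\ell t_*\in\cP_R$ and $\mu\ell\ge C_*$,
\[
|y_0|\le CD^{-1}\sup_{0<r\le\ell}e^{-\mu r}|g(rt_*)|+Ce^{-\mu\ell}|y(\ell t_*)| .
\]
\item[(ii)] If $2C_*/R\le\sigma\le D^{1/\alpha}$, then
\[
[y]_\sigma\le CD^{-1}[g]_\sigma+Ce^{-\sigma R}[y]_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By complex conjugation we may assume $\psi_0:=\alpha^{-1}\arg z_0\ge0$. Then $\psi_0\le\pi/\alpha-16\varepsilon$. For a diagonal entry $z$, the number $\psi=\alpha^{-1}\arg z$ satisfies $|\psi-\psi_0|\le\varepsilon$. Define $\Lambda=Z^{1/\alpha}$, a unit $t_*$, and a sector $S$ by
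\[
\arg t_*=\frac\pi2-\psi_0-8\varepsilon,\qquad
S=\Big\{t:\delta(t)>0,\ |\arg t+\psi_0|\le\frac\pi2+2\varepsilon\Big\}.
\]
Then $\delta(t_*)\ge8\varepsilon$ and $t_*\in S$. As $\varepsilon\le\pi/16$, the diagonal entries of $\Lambda t_*$ have real part at least $|z_0|^{1/\alpha}\min_{[7\varepsilon,9\varepsilon]}\sin\ge2\mu$. For $t\in S$ we have $|\arg t-\arg t_*|<\pi$, so the half-line $t+rt_*$, $r\ge0$, stays in $S$.

Variation of constants along each ray gives
\[
y(t)=E_{\alpha,1}(Zt^\alpha)y_0+\int_0^ts^{\alpha-1}E_{\alpha,\alpha}(Zs^\alpha)g(t-s)\,ds .
\]
Set $m(t)=\alpha^{-1}\big(e^{\Lambda t}y_0+Z^{1/\alpha-1}\int_0^te^{\Lambda(t-s)}g(s)\,ds\big)$. We claim that
\begin{equation}\label{eq:ym}
|y(t)-\mathbf 1_S(t)m(t)|\le C|y_0|+CD^{-1}\sup_{s\in(0,t]}|g(s)|,\qquad t\in\cP_R .
\end{equation}
The remainders in \eqref{eq:ML} obey this bound, since $\int_0^\infty r^{\alpha-1}(1+|z_0|r^\alpha)^{-2}dr=1/(\alpha|z_0|)$. If $t\in S$, then $|\psi+\arg t|<3\pi/4$, and the exponential terms sum exactly to $m(t)$. If $t\notin S$, then
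\[
\frac\pi2+\varepsilon\le|\psi+\arg t|\le\frac{2\pi}\alpha-\frac\pi2-\varepsilon .
\]
So for $s\in(0,t]$ the principal argument of $zs^\alpha$ has modulus at least $\alpha(\pi/2+\varepsilon)$. Any exponential that occurs is then at most $e^{-\mu|s|/2}$ in modulus. Since $|z_0|^{1/\alpha-1}/\mu=1/D$, the claim follows.

The function $m$ is holomorphic on $\cP_R$ and solves the \emph{local} equation $m'=\Lambda m+\alpha^{-1}Z^{1/\alpha-1}g$. We integrate this equation backwards along the direction $t_*$. If $t\in(S\cap\cP_R)\cup\{0\}$ and $(t,t+\ell t_*]\subset\cP_R$, we get
\begin{equation}\label{eq:back}
|m(t)|\le e^{-2\mu\ell}|m(t+\ell t_*)|+CD^{-1}\sup_{0<r\le\ell}e^{-\mu r}|g(t+rt_*)| .
\end{equation}
Take $t=0$, where $m(0)=y_0/\alpha$, and bound $m(\ell t_*)$ by \eqref{eq:ym}. The term $Ce^{-2\mu\ell}|y_0|$ is absorbed if $C_*$ is large. This proves (i).

For (ii), let $H=D^{-1}[g]_\sigma+e^{-\sigma R}[y]_0$. We have
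\[
\sigma\rho(t_*)\le D^{1/\alpha}\varepsilon^{1-1/\alpha}=\mu .
\]
Letting $\ell\uparrow R/\rho(t_*)$ in (i) therefore gives $|y_0|\le CH$. Since $\rho$ increases along rays, \eqref{eq:ym} yields $e^{-\sigma\rho}|y-\mathbf 1_Sm|\le CH$ on $\cP_R$.

It remains to bound $m(t)$ for $t\in S\cap\cP_R$. By \eqref{eq:subadd}, $e^{-\sigma\rho(t)-\mu r}\le e^{-\sigma\rho(t+rt_*)}$. Multiply \eqref{eq:back} by $e^{-\sigma\rho(t)}$, and let $\ell$ increase to the first value at which $\rho(t+\ell t_*)=R$. This gives
\[
e^{-\sigma\rho(t)}|m(t)|\le\limsup_\ell e^{-\sigma\rho(t+\ell t_*)}|m(t+\ell t_*)|+CH\le e^{-\sigma R}[y]_0+CH .\qedhere
\]
\end{proof}

We combine the lemma with a linear weight in space. The shift of the frequency lattice below is H\"ahner's device from elliptic inverse problems \cite{Hahner}.

\begin{theorem}[Carleman-type estimate]\label{thm:carleman}
Let $\omega$ be a slab. Let $w\in\cA_R(L^2(\Omega))$ solve \eqref{eq:w} in $\dot H^{-2}$, where $w_0\in L^2$ and $\|q\|_{\cA_R(C^{1/4}(\overline\Omega))}\le M$. Then for all $\tau\ge\tau_0$,
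\begin{equation}\label{eq:carleman}
\|w_0\|_{\dot H^{-1}}\le Ce^{3\tau}\Big(\sup_{\cP_R}\|w\|_{H^1(\omega)}+e^{-c\tau^{1/\alpha}}\sup_{\cP_R}\|w\|_{L^2(\Omega)}\Big).
\end{equation}
The constants $\tau_0,c,C$ depend only on $\alpha,d,\omega,R,M$. In particular, $w_0=0$ if $w$ vanishes on $\cP_R\times\omega$.
\end{theorem}

\begin{proof}
Let $\omega=\{x\in\Omega:a_1<x_1<a_2\}$ with $0\le a_1<a_0<a_2\le1$. Extend $w$ oddly and $q$ evenly, so that \eqref{eq:w} holds on $\TT^d$. Take $\chi\in C_c^\infty((a_0,a_0+2);[0,1])$ equal to $1$ on $[a_2,a_1+2]$. For $\zeta\in\CC$ and $a_0<x_1<a_0+2$, set
\[
v=e^{-\zeta(x_1-a_0)}\chi(x_1)w,\qquad h=-e^{-\zeta(x_1-a_0)}\big(2\chi'\partial_1w+\chi''w\big).
\]
We regard $\chi,v,h$ as defined on $\TT^d$. The Fourier coefficients, indexed by $k=(k_1,k')\in\pi\mathbb Z^d$, satisfy
\begin{equation}\label{eq:vk}
\partial_t^\alpha v_k=z_kv_k+(qv+h)_k,\qquad z_k=(\zeta+ik_1)^2-|k'|^2 .
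\end{equation}
Choose $\zeta=\tau+i\pi/2$. Then $|\operatorname{Im}z_k|\ge\pi\tau$ for every $k$, and $\|h\|_{L^2}\le C\|w\|_{H^1(\omega)}$.

Let $P_j$, $j\ge0$, be the projection onto the frequencies $2^j\le1+|k|<2^{j+1}$. Define
\[
\|v\|_*=\sup_j2^{-j/10}\|P_jv\|_{L^2},\qquad\text{so that}\qquad c\|v\|_{H^{-1}}\le\|v\|_*\le\|v\|_{L^2}.
\]
Multiplication by $q(t)\in C^{1/4}$ is bounded on $H^{\pm1/5}(\TT^d)$. Hence $\|P_jqP_l\|\le C2^{-|j-l|/5}$ on $L^2$, and therefore $\|qv\|_*\le C\|v\|_*$.

Fix $j$ and consider the frequencies of $P_j$. Either all of them satisfy $\pi\tau\le|z_k|\le C\tau^2$, or all satisfy $|z_k|\simeq4^j$. So the $z_k$ lie in $O(\log\tau)$ dyadic annuli. In each annulus, the set $|\operatorname{Im}z|\ge\pi\tau$ is covered by cells with $D\ge c\tau$, with boundedly many cells for each dyadic range of $D$. We can thus split the frequencies into $O((j+\log\tau)^2)$ groups, each lying in one cell, such that $\sum D^{-1}\le C\tau^{-1}\log\tau$.

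Apply Lemma~\ref{lem:resolvent}(ii) to each group with $\sigma=(c\tau)^{1/\alpha}$, and sum over the groups. Then multiply by $2^{-j/10}$ and take the supremum over $j$. The finite number $X=\sup_{\cP_R}e^{-\sigma\rho}\|v\|_*$ satisfies
\[
X\le C\frac{\log\tau}\tau\Big(X+\sup_{\cP_R}\|w\|_{H^1(\omega)}\Big)+C(\log\tau)^2e^{-\sigma R}\sup_{\cP_R}\|w\|_{L^2}.
\]
For large $\tau$, the term $X$ on the right is absorbed. Letting $t\downarrow0$ gives $\|v(0)\|_*\le X$, so $\|\chi w_0\|_{H^{-1}}\le C\tau e^{2\tau}X$. Since $w(t)\rightharpoonup w_0$ in $L^2$, we also have $\|(1-\chi)w_0\|_{L^2}\le C\sup_{\cP_R}\|w\|_{L^2(\omega)}$. This proves \eqref{eq:carleman}. The last assertion follows as $\tau\to\infty$, because $1/\alpha>1$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Uniqueness and conditional stability]\label{thm:stability}
Assume {\rm(O1)} and let $B>0$. There are $\kappa,C>0$ such that for all $\theta,\vartheta\in\Theta_\gamma(B)$ and $L\ge1$,
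\begin{equation}\label{eq:stability}
\|u_\theta-u_\vartheta\|_{L^2(\cO)}\le e^{-L}\quad\Longrightarrow\quad\|\theta-\vartheta\|_{L^2(\Omega)}\le CL^{-\kappa}.
\end{equation}
In particular, $\theta\mapsto u_\theta|_\cO$ is injective on $\dot H^\gamma$. Under {\rm(O2)}, \eqref{eq:stability} holds with $\kappa=\gamma$.
\end{theorem}

\begin{proof}
We may assume that $L$ is large. Take $w,q,R$ from Theorem~\ref{thm:petal}. Decrease $R$ so that the real section $(0,t_0)=\cP_R\cap\{\arg t=0\}$ has $t_0\le T$. We use repeatedly that $\log\|y\|$ is subharmonic when $y$ is holomorphic.

\emph{Step 1: the design {\rm(O1)}.} Replace $\omega$ by a slab inside it. By Lemma~\ref{lem:forward}(iii), $w$ is Lipschitz in time on a fixed compact subinterval of $(T_0,T)$. Hence $\|w(t)\|_{L^2(\omega)}\le Ce^{-cL}$ there. The same lemma and the two-constants theorem carry this bound, with a smaller $c$, to a fixed disc about $t_0/4\in\cP_{R/2}$.

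Let $r$ be small and let $t\in\cP_{R/2}$ with $|t|\ge r$. Then $\delta(t)\ge cr^{\alpha/(1-\alpha)}$. Join $t_0/4$ to $|t|$ along the real axis, and $|t|$ to $t$ along a circular arc. In the coordinate $\log t$, each point $t'$ of this path is the centre of a disc of radius $c\delta(t')$ inside $\cP_R$. So $O(\log(1/r))$ applications of the three-circles theorem give
\[
\|w(t)\|_{L^2(\omega)}\le C\exp(-cr^CL).
\]
For $|t|\le r$ we have $\|w(t)-w(r)\|_{L^2}\le Cr^\alpha$, because $\partial_t^\alpha w$ is bounded in $L^2$. Take $r$ to be a small negative power of $L$, and interpolate with the $H^2$ bound on $w$. We obtain $\sup_{\cP_{R/2}}\|w\|_{H^1(\omega)}\le CL^{-c}$.

Now apply Theorem~\ref{thm:carleman} on $\cP_{R/2}$, with $\tau$ a small multiple of $\log L$. It gives $\|w_0\|_{\dot H^{-1}}\le CL^{-c}$. Interpolation with $\dot H^2$ proves \eqref{eq:stability}.

\emph{Step 2: harmonic measure near the edge.} From here on assume (O2). There is $c_1>0$ with the following property. Let $y\in\cA_R(X)$ have norm at most $M$, and suppose $\|y\|\le sM$ on $(0,t_0)$, where $0<s\le1$. Then
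\begin{equation}\label{eq:harm}
|t|^\alpha\le c_1\delta(t)\quad\Longrightarrow\quad t\in\cP_R\ \text{ and }\ \|y(t)\|\le Ms^{\delta(t)/(2\Phi)} .
\end{equation}
By symmetry it suffices to treat $0<\arg t<\Phi$. There the function
\[
H(t)=\Phi^{-1}\Big(\delta(t)-C_1|t|^\alpha\cos\big(\alpha(\arg t-\Phi/2)\big)\Big)
\]
is harmonic. The cosine has a positive lower bound, since $\alpha\Phi<\pi$. So $H\le1$, and on $\{H\ge0\}$ we have $|t|^\alpha\le C\delta(t)/C_1$. For large $C_1$ this set lies in $\cP_{R/2}$.

The function $\log(\|y\|/M)-H\log s$ is subharmonic and bounded above on $\{H>0\}$. It is nonpositive on the boundary, except possibly at $t=0$. The extended maximum principle, in the variable $t^\alpha$, gives $\|y\|\le Ms^H$. This proves \eqref{eq:harm} with $c_1=1/(2C_1)$.

\emph{Step 3: high frequencies.} The map $w:[0,t_0)\to L^2$ is $\alpha$-H\"older, so
\begin{equation}\label{eq:small}
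\sup_{0\le t<t_0}\|w(t)\|_{L^2(\omega)}\le Ce^{-cL}.
\end{equation}
Use the slab in direction $1$, and define $v,h$ as in \eqref{eq:vk}, now with $\zeta=1$. Then $z_k=1-|k|^2+2ik_1$. On $\cP_R$ we have $\|P_jh\|_{L^2}\le C2^{j(1-\gamma)}$. On $(0,t_0)$ we have $\|P_jh\|_{L^2}\le C2^j\|h\|_{H^{-1}}\le C2^je^{-cL}$.

Let $\cC$ be the Fourier projection onto the cone $|k_1|\ge|k|/4$. For large $j$, the numbers $z_k$ belonging to $\cC P_j$ lie in boundedly many cells, each with $\varepsilon\simeq2^{-j}$ and $D\simeq2^j$. Apply Lemma~\ref{lem:resolvent}(i) to each cell with $\ell=(c_1\varepsilon)^{1/\alpha}$. Then $\mu\ell\simeq2^{j(1/\alpha-1)}$ is large, and $e^{-\mu\ell}\le C2^{-j}$. The points $rt_*$ with $r\le\ell$ satisfy the condition in \eqref{eq:harm}, so
\[
2^{-j}\|P_jh(rt_*)\|_{L^2}\le C2^{-j\gamma}\min\{1,2^{j\gamma}e^{-cL}\}^{c2^{-j}}\le C2^{-j\gamma}e^{-c'L2^{-j}} .
\]
By Theorem~\ref{thm:petal}, both $v$ and $qv$ are bounded in $\cA_R(L^2)$ by $C\|w_0\|_{L^2}$. The lemma therefore gives
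\[
\|\cC P_jv(0)\|_{L^2}\le C2^{-j}\|w_0\|_{L^2}+C2^{-j\gamma}e^{-c'L2^{-j}} .
\]
Summing, we find that for all $J\ge J_0$,
\begin{equation}\label{eq:high}
\sum_{j\ge J}\|\cC P_j(\beta w_0)\|_{L^2}\le C2^{-J}\|w_0\|_{L^2}+CL^{-\gamma},\qquad \beta=\chi e^{-(x_1-a_0)}\in C^\infty(\TT^d).
\end{equation}

\emph{Step 4: low frequencies.} We use a compactness--uniqueness argument, as in control theory \cite{BLR}. Suppose that \eqref{eq:stability} fails for $\kappa=\gamma$. Then there are $w^n,q^n,L_n$ as above with $L_n^\gamma\|w_0^n\|_{L^2}\to\infty$, and so $L_n\to\infty$.

The functions $\tilde w^n=w^n/\|w_0^n\|_{L^2}$ are bounded in $\cA_R(L^2)$. By \eqref{eq:small}, they tend to zero in $L^2(\omega)$ for $0\le t<t_0$. Apply Montel's theorem and the compact embedding $H^2(\Omega)\subset C^{1/4}(\overline\Omega)$. Along a subsequence, $\tilde w_0^n\rightharpoonup\tilde w_0$ in $L^2$, and for each $t\in\cP_R$,
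\[
\tilde w^n(t)\rightharpoonup\tilde w(t)\ \text{ in }L^2,\qquad q^n(t)\to q(t)\ \text{ in }C^{1/4}.
\]
The limits are bounded and holomorphic, and they satisfy \eqref{eq:w} by dominated convergence. By the identity theorem, $\tilde w=0$ on $\cP_R\times\omega$. Theorem~\ref{thm:carleman} gives $\tilde w_0=0$.

Thus $\tilde w_0^n\rightharpoonup0$. Each $P_j$ has finite rank, so \eqref{eq:high} shows that $\cC(\beta\tilde w_0^n)\to0$ in $L^2$. The function $\tilde\beta=\beta+1-\chi$ is smooth and positive on $\TT^d$, and $(1-\chi)\tilde w_0^n\to0$. Hence $\cC(\tilde\beta\tilde w_0^n)\to0$ as well.

Let $\cC'$ be the projection onto $|k_1|\ge|k|/2$. If $k$ lies in this cone and $l$ lies outside the cone of $\cC$, then $|k-l|\ge c(|k|+|l|)$. So the matrix of $\cC'\tilde\beta^{-1}(1-\cC)$ decays rapidly, and this operator is compact. Consequently
\[
\cC'\tilde w_0^n=\cC'\tilde\beta^{-1}\cC(\tilde\beta\tilde w_0^n)+\cC'\tilde\beta^{-1}(1-\cC)(\tilde\beta\tilde w_0^n)\to0\quad\text{in }L^2 .
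\]
The same argument applies in every direction. The cones $|k_i|\ge|k|/2$ cover all frequencies, since $d\le3$. Hence $\tilde w_0^n\to0$ in $L^2$, which contradicts $\|\tilde w_0^n\|_{L^2}=1$.
\end{proof}

Analyticity in Assumption~\ref{as:f} cannot be weakened to smoothness. The example below glues oscillating solutions, in the tradition of Pli\'s \cite{Plis}. It is not used later.

\begin{proposition}\label{prop:smooth}
Let $\gamma\ge2$ and $B>0$, and let $\mathcal B\Subset\Omega$ be a ball. There are a real $f\in C_c^\infty(\mathcal B\times\RR)$ with $f(x,0)=0$ and a nonzero $\theta\in\Theta_\gamma(B)$ such that $u_\theta=0$ on $[0,T]\times(\Omega\setminus\mathcal B)$.
\end{proposition}

\begin{proof}
Let $r$ be the distance to the centre of $\mathcal B$. Fix a shell $0<r_1<r<r_2$ with closure in $\mathcal B$, and use on it the coordinate $y=-\cot(\pi(r-r_1)/(r_2-r_1))\in\RR$. Take $\psi\in C_c^\infty(-\frac13,\frac13)$ equal to $1$ on $[-\frac14,\frac14]$. For $n\in\mathbb Z$ and large $k_0$, put
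\[
k_n=2^{|n|}k_0,\qquad g_n=\psi(y-n)\cos(k_nr),\qquad W_n(s)=E_{\alpha,1}(-sA)g_n,\quad 0\le s\le T^\alpha .
\]
Write $k=k_n$. Constants below do not depend on $n$ or $k_0$. The $j$th derivatives of $\psi(y-n)$ are $O((1+|n|)^{2j})$, hence $O(k^{j/2})$. It follows that $\|(A-k^2)^jg_n\|_{C^m}\le C_{j,m}k^{3j/2+m}$.

We have $\partial_s^lW_n=\phi(A)g_n$ with $\phi(\lambda)=(-\lambda)^lE_{\alpha,1}^{(l)}(-s\lambda)$. By \eqref{eq:sub}, $E_{\alpha,1}^{(l)}(-x)\simeq(1+x)^{-l-1}$ for $x\ge0$. So $|\lambda^j\phi^{(j)}(\lambda)|\le C|\phi(\lambda)|\le C\lambda^l$. For $J\ge l$, the function $\phi$ therefore differs from its Taylor polynomial of degree $J-1$ at $k^2$ by at most $Ck^{2l}|\lambda/k^2-1|^J$, for all $\lambda>0$. Thus, for even $m$,
\[
\partial_s^lW_n=\sum_{j<J}\frac{\phi^{(j)}(k^2)}{j!}(A-k^2)^jg_n+O_{\dot H^m}\big(k^{2l+m-J/2}\big).
\]
This has two consequences. Outside $\operatorname{supp}g_n$, every $(s,x)$-derivative of $W_n$ is $O(k^{-\infty})$, that is, $O(k^{-J})$ for all $J$. Where $|y-n|\le\frac14$ and $\cos(kr)\ge\frac12$, the term $j=0$ dominates, so $W_n\ge ck^{-2}$ and $-\partial_sW_n\ge ck^{-2}$.

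Choose shells $G_n^\pm\subset\{\frac34<\pm(y-n)<1\}$ of width $1/k_{n\pm1}$ on which $\cos(k_{n\pm1}r)\ge\frac12$. They are pairwise disjoint. Let $\chi_n$ be a radial cut-off that equals $1$ between $G_n^-$ and $G_n^+$ and falls to $0$ inside them, with $j$th derivatives $O(k_n^j)$. Set $W=\sum_nk_n^{-\gamma-1}\chi_nW_n$, which converges in $C([0,T^\alpha];\dot H^2)$. Then $\theta=W(0)$ is nonzero and $\|\theta\|_{\dot H^\gamma}\le C/k_0$. The function $u(t)=W(t^\alpha)$ satisfies
\[
\partial_t^\alpha u+Au=Q(t^\alpha,x),\qquad Q=-\sum_nk_n^{-\gamma-1}\big(2\nabla\chi_n\cdot\nabla W_n+W_n\Delta\chi_n\big).
\]

The residual $Q$ vanishes outside the shells $G_n^\pm$. On each of them it has compact support in $x$, and all its derivatives are $O(k_n^{-\infty})$. There $W=k_{n\pm1}^{-\gamma-1}W_{n\pm1}+k_n^{-\gamma-1}\chi_nW_n$, so both $W$ and $-\partial_sW$ exceed $ck_n^{-\gamma-3}$. We may therefore define $f(x,W(s,x))=Q(s,x)$ for $x\in G_n^\pm$.

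To extend $f$ in its second variable, map $[W(T^\alpha,x),W(0,x)]$ affinely onto $[0,1]$ and apply a continuous linear extension operator $C^\infty([0,1])\to C^\infty(\RR)$ \cite{Seeley}. Then cut off to $W(T^\alpha,x)/2<u<2W(0,x)$. Each step costs only powers of $k_n$ in each $C^m$ norm. So the pieces sum in $C^\infty$ to a function $f$ as stated, and $u=u_\theta$.
\end{proof}

\section{Upper and lower bounds for the posterior contraction rate}\label{sec:rates}

We work with the following class of priors.

\begin{assumption}\label{as:prior}
The random function $Z$ is centred Gaussian in $C_0(\Omega)$, and its reproducing kernel Hilbert space $\cH$ embeds continuously in $\dot H^\gamma$. The prior $\Pi_N$ is the law of $N^{-a}Z$, where $a=d/(4\gamma+4+2d)$.
\end{assumption}

This covers the cut-off Whittle--Mat\'ern prior of \cite{LZJ}, with the same scaling. It also covers $Z\sim N(0,A^{-\gamma})$, for which $\cH=\dot H^\gamma$.

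\begin{theorem}[Posterior contraction]\label{thm:posterior}
Let Assumption~\ref{as:prior} and {\rm(O1)} hold. Let $B>0$ and $0\le\xi<\gamma-d/2$. There are $\kappa,C>0$ such that, with $r_N=(\log N)^{-\kappa(1-\xi/\gamma)}$ and uniformly over $\|\theta_0\|_\cH\le B$,
\begin{align*}
&\PP_{\theta_0}^N\Big(\Pi_N\big(\|\theta-\theta_0\|_{\dot H^\xi}>Cr_N\mid D_N\big)>e^{-N^{2a}}\Big)\to0,\\
&\PP_{\theta_0}^N\Big(\big\|\EE^{\Pi_N}(\theta\mid D_N)-\theta_0\big\|_{\dot H^\xi}>Cr_N\Big)\to0 .
\end{align*}
Under {\rm(O2)}, both statements hold with $r_N=(\log N)^{-(\gamma-\xi)}$.
\end{theorem}

\begin{proof}
We follow the scheme of \cite{MNP,NicklBook}, but we apply stability to the $\cH$-component of a posterior draw. This avoids a loss of $d/2$ derivatives. The Gaussian inequalities used below are in \cite[Chapter 2]{GN}. The embedding $\cH\subset\dot H^\xi$ is Hilbert--Schmidt, so $Z$ is Gaussian in $\cR=C_0(\Omega)\cap\dot H^\xi$. Note that $a\le1/6$, and put $\Lambda_N(\theta)=\ell_N(\theta)-\ell_N(\theta_0)$.

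\emph{The denominator.} The unit ball of $\cH$ has metric entropy $O(r^{-p})$ in $\dot H^{-1}$, with $p=d/(\gamma+1)<2$. By \cite[Theorem 1.2]{LiLinde}, this implies $-\log\PP(\|Z\|_{\dot H^{-1}}\le r)=O(r^{-2p/(2-p)})$. For $r=N^{2a-1/2}$ the bound is $O(N^{2a})$. Also $\PP(\|Z\|_\infty>M_0N^a)\le Ce^{-cM_0^2N^{2a}}$. By the Cameron--Martin theorem, shifting a symmetric set by $\theta_0$ multiplies its $\Pi_N$-mass by at least $e^{-B^2N^{2a}/2}$. Hence, for large $M_0$,
\[
\Pi_N\big(\|\theta-\theta_0\|_{\dot H^{-1}}\le N^{a-1/2},\ \|\theta-\theta_0\|_\infty\le M_0\big)\ge e^{-CN^{2a}} .
\]
On this set, the mean and variance of $\Lambda_N(\theta)$ are $O(N^{2a})$ by Lemma~\ref{lem:forward}(ii). The inequalities of Jensen and Chebyshev give $\int e^{\Lambda_N}d\Pi_N\ge e^{-C_2N^{2a}}$ with probability tending to one.

\emph{The sieve.} Let $\Theta_N=\{h+g:\|h\|_\cH\le M,\ \|g\|_\cR\le MN^{-a}\}$. If $\PP(\|Z\|_\cR\le M)\ge\frac12$, Borell's inequality gives $\Pi_N(\Theta_N^c)\le e^{-M^2N^{2a}/2}$. Now use $\EE_{\theta_0}e^{\Lambda_N(\theta)}=1$ and the inequalities of Cauchy--Schwarz and Markov. For large $M$, with probability tending to one,
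\begin{equation}\label{eq:sieve}
\int_{\Theta_N^c}(1+\|\theta\|_\cR)\,d\Pi_N(\theta\mid D_N)\le e^{-2N^{2a}} .
\end{equation}

\emph{The numerator.} Take a supremum-norm $N^{-a}$-net $h_1,\dots,h_J$ in $\{\|h\|_\cH\le M\}$, with $\log J\le CN^{ad/\gamma}$. Put $d_j=\|u_{h_j}-u_{\theta_0}\|_{L^2(\cO)}$. The solutions are uniformly bounded, so
\[
\EE_{\theta_0}e^{\Lambda_N(h_j)/2}=\Big(\frac1{|\cO|}\int_\cO e^{-(u_{h_j}-u_{\theta_0})^2/8}\Big)^N\le e^{-cNd_j^2}.
\]
By a union bound, with probability tending to one, $\Lambda_N(h_j)\le-cN^{1-a/2}$ for all $j$ with $d_j>N^{-a/4}$. We may also assume $\sum_i|\epsilon_i|\le N$.

If $\theta=h+g\in\Theta_N$ and $\|h-h_j\|_\infty\le N^{-a}$, then $|\Lambda_N(\theta)-\Lambda_N(h_j)|\le CN^{1-a}$ by Lemma~\ref{lem:forward}(ii). So the $\theta\in\Theta_N$ attached in this way to some $j$ with $d_j>N^{-a/4}$ have posterior mass at most $e^{-c'N^{1-a/2}}$.

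Every other $\theta=h+g\in\Theta_N$ has $\|u_h-u_{\theta_0}\|_{L^2(\cO)}\le CN^{-a/4}$. Both $h$ and $\theta_0$ lie in a fixed ball of $\dot H^\gamma$. Theorem~\ref{thm:stability} and interpolation give $\|h-\theta_0\|_{\dot H^\xi}\le Cr_N$, while $\|g\|_{\dot H^\xi}=o(r_N)$. This proves the first assertion. The second follows from \eqref{eq:sieve}, because the sets $\Theta_N$ are uniformly bounded in $\cR$.
\end{proof}

We turn to the lower bound. A single oscillating perturbation is exponentially hard to see when $f=0$. For nonlinear $f$ its self-interaction may be only polynomially small. We therefore count degrees of freedom, an idea that Mandache \cite{Mandache} used to prove exponential instability.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that $f$ does not depend on $x$ and that $\overline\omega\ne\overline\Omega$. Let $B>0$ and $0\le\xi<\gamma$. There is $c>0$ such that
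\[
\liminf_{N\to\infty}\ \inf_{\widehat\theta_N}\ \sup_{\theta\in\Theta_\gamma(B)}
\PP_\theta^N\Big(\|\widehat\theta_N-\theta\|_{\dot H^\xi}\ge c\big[\log N\,(\log\log N)^{1/d}\big]^{-(\gamma-\xi)}\Big)\ge\frac12 ,
\]
where $\widehat\theta_N$ ranges over all estimators. If $f=0$, the factor $(\log\log N)^{1/d}$ can be omitted.
\end{theorem}

\begin{proof}
For each large integer $K$ we construct $\theta\in\Theta_\gamma(B)$ with
\begin{equation}\label{eq:pair}
\|\theta\|_{\dot H^\xi}\ge c(K^d\log K)^{-(\gamma-\xi)/d},\qquad \|u_\theta-u_{-\theta}\|_{L^2(\cO)}\le Ce^{-cK}.
\end{equation}
This suffices. If $K\simeq\log N$ with a large constant, then
\[
\mathrm{KL}(\PP_\theta^N,\PP_{-\theta}^N)=\frac N{2|\cO|}\|u_\theta-u_{-\theta}\|_{L^2(\cO)}^2\to0,
\]
while the two events $\{\|\widehat\theta_N\mp\theta\|_{\dot H^\xi}<\|\theta\|_{\dot H^\xi}\}$ are disjoint.

Fix open axis-parallel cubes $Q_0\Subset Q\Subset\Omega\setminus\overline\omega$. We consider $\theta\in C_c^\infty(Q_0)$ with $\|\theta\|_{\dot H^\gamma}=b$, where $b\le B$ is a small constant.

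\emph{Step 1: analyticity in space away from $Q_0$.} Let $V=\Omega\setminus\overline{Q_0}$ and
\[
V^\CC=\{x+iy:x\in V,\ |y|<\tfrac12\dist(x,\partial V)\}.
\]
Let $\mathcal Y$ consist of those $v\in C_0(\Omega)$ whose restriction to $V$ has a bounded holomorphic extension to $V^\CC$. Its norm is the supremum over $\Omega\cup V^\CC$. We check that $e^{-rA}$ is bounded on $\mathcal Y$, uniformly in $r>0$; compare \cite{SW}.

With $v$ extended by odd reflection,
\[
e^{-rA}v(x+iy)=(4\pi r)^{-d/2}\int_{\RR^d}e^{-\sum_j(x_j+iy_j-x_j')^2/4r}\,v(x')\,dx' .
\]
Choose $s$ with $2|y|<s<\dist(x,\partial V)$. By Cauchy's theorem on each line parallel to $y$, we may replace $x'$ by $x'+iy(1-|x'-x|/s)_+$. The deformed part of the contour stays in $V^\CC$. The Jacobian has modulus at most $3/2$, and the sum in the exponent now has real part at least $\frac34|x-x'|^2$. This gives the uniform bound.

By \eqref{eq:sub}, $\|F(t)\|\le C$ and $\|E(t)\|\le Ct^{\alpha-1}$ on $\mathcal Y$. Also $\|\theta\|_{\mathcal Y}\le Cb$, and $\|f(v)\|_{\mathcal Y}\le C\|v\|_{\mathcal Y}$ for small $v$. For small $b$, the Picard iterates of \eqref{eq:mild} are thus bounded in $\mathcal Y$ by $CbE_{\alpha,1}(Ct^\alpha)$ on $[0,T]$. They converge in $C_0(\Omega)$, so Montel's theorem gives $\sup_{t\le T}\|u_\theta(t)\|_{\mathcal Y}\le C$.

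\emph{Step 2: few values control the trace on $\partial Q$.} Apply Lemma~\ref{lem:forward}(i) with $\eta$ equal to $\pm K$ times a coordinate vector. It gives $|u_\theta|\le Ce^{-cK}$ on $[0,K^{-2/\alpha}]\times\partial Q$.

Cover $[K^{-2/\alpha},T]$ by $O(\log K)$ intervals $[(1-r_0/2)t,t]$ with $t\le T$, where $r_0<1$ comes from Lemma~\ref{lem:forward}(iii). Consider the product of one such interval and one face of $Q$, rescaled to a unit cube. In each of its $d$ variables separately, $u_\theta$ extends boundedly and holomorphically to a fixed Bernstein ellipse. Tensor Chebyshev interpolation of degree $K$ therefore has error at most $C(\log K)^de^{-cK}$.

Hence there are $n\simeq K^d\log K$ nodes with the following property. If $u_\theta$ and $u_{-\theta}$ agree at the nodes, then $w=u_\theta-u_{-\theta}$ satisfies $|w|\le Ce^{-cK}$ on $[0,T]\times\partial Q$.

\emph{Step 3: choice of $\theta$.} Fix a nonzero test function $\varphi$. For a suitable $m\simeq n^{1/d}$, place $n+1$ disjointly supported translates of $\varphi(m\,\cdot)$ in $Q_0$. On their span, $\|\theta\|_{\dot H^s}\simeq m^s\|\theta\|_{L^2}$ for each $s\ge0$. For even integers $s$ this is a scaling identity, and the other cases follow from the log-convexity of $s\mapsto\|\theta\|_{\dot H^s}$.

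The values of $u_\theta$ at the nodes define a continuous map from the $n$-sphere $\{\|\theta\|_{\dot H^\gamma}=b\}$ of this span to $\RR^n$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm\theta$. This $\theta$ satisfies the first bound in \eqref{eq:pair}.

\emph{Step 4: from $\partial Q$ to $\omega$.} Let $\Omega'=\Omega\setminus\overline Q$, with Dirichlet eigenpairs $(\mu_j,\varphi_j)$. By \eqref{eq:mild}, $w\in C([0,T];H_0^1(\Omega))$. It solves $\partial_t^\alpha w+Aw=qw$ with $|q|\le C$, and $w(0)=0$ on $\Omega'$. Let $H(t)$ be harmonic in $\Omega'$ with $w(t)-H(t)\in H_0^1(\Omega')$. The maximum principle gives $|H|\le Ce^{-cK}$. Testing the equation with $\varphi_j$ yields
\[
\partial_t^\alpha w_j+\mu_jw_j=\mu_jH_j+(qw)_j,\qquad w_j(0)=0 .
\]
The kernel $t^{\alpha-1}E_{\alpha,\alpha}(-\mu_jt^\alpha)$ is positive and has Laplace transform $(\sigma^\alpha+\mu_j)^{-1}$. By Young's inequality, in the norm of $L^2((0,T)\times\Omega')$,
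\[
\|e^{-\sigma t}w\|\le\|e^{-\sigma t}H\|+C\sigma^{-\alpha}\|e^{-\sigma t}w\| .
\]
A large fixed $\sigma$ gives the second bound in \eqref{eq:pair}, since $\omega\subset\Omega'$.

\emph{Step 5: the case $f=0$.} Put the origin at the centre of $Q_0$, and let $g=e^{-K|x|^2}\cos(Kx_1)$. Its heat evolution on $\RR^d$ satisfies
\[
|e^{r\Delta}g(x)|\le\exp\Big(-\frac{K|x|^2+K^2r}{1+4Kr}\Big)\le e^{-K\min(|x|^2,1/4)} .
\]
Take $\chi\in C_c^\infty(Q_0)$ equal to $1$ near $0$. By the parabolic maximum principle, $|e^{-rA}(\chi g)|\le Ce^{-cK}$ on $\omega$ for all $r>0$. By \eqref{eq:sub}, the same bound holds for $F(t)(\chi g)$. Since $\|\chi g\|_{\dot H^s}\simeq K^{s-d/4}$, the state $\theta=cK^{d/4-\gamma}\chi g$ satisfies \eqref{eq:pair} without the factor $\log K$.
\end{proof}

\begin{rmk}
Suppose that (O2) holds, that $\overline\omega\ne\overline\Omega$, and that $f=f(u)$. By \eqref{eq:pair}, the exponent $\kappa=\gamma$ in Theorem~\ref{thm:stability} cannot be increased. Theorems~\ref{thm:posterior} and~\ref{thm:lower} identify the minimax $L^2$ rate over $\Theta_\gamma(B)$ as $(\log N)^{-\gamma+o(1)}$, for every $\alpha$ and $d\le3$. The posterior mean for $Z\sim N(0,A^{-\gamma})$ attains it. For $f=0$ the rate is exactly $(\log N)^{-\gamma}$. Thus the polynomial rates of \cite{LZJ} are lost as soon as any open set is left unobserved.

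Three questions are not settled here: whether the factor $\log\log N$ is needed for nonlinear $f$, what the best exponent is under (O1) alone, and whether an arbitrary open set $\omega$ suffices for uniqueness when $d\ge2$.
\end{rmk}

\end{document}
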